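# HOW LARGE MUST $p$ BE? FINITE SIZE CORRECTIONS ON THE SPIN-GLASS–FERROMAGNET BOUNDARY OF THE $p$-SPIN MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We expand the free energy and the magnetization of the biased Ising $p$-spin model near the spin-glass–ferromagnet boundary, uniformly for $p_0\le p\le N^{1/100}$. Here $p_0$ is a large constant, and the temperature is any fixed value below the freezing point of the Random Energy Model, zero included. Three predictions of that model on the boundary line become valid at three different logarithmic values of $p$, which we determine.

For large fixed $p$ the same expansion locates the boundary to order $2^{-p}p^{-1/2}$. It is re-entrant down to zero temperature, with an explicit shape function that runs from $\pi$ to $3$.

## 1. Introduction.

Derrida's Random Energy Model (REM) [2] is the large $p$ limit of the $p$-spin glass. With a ferromagnetic bias it describes Sourlas' code [3]. In [1] the finite size corrections were calculated on the line between the spin-glass and ferromagnetic phases. There the free energy acquires a term of order $\sqrt N$, and the magnetization is $1/2$ plus a term of order $\ln N/\sqrt N$. Terms of the same kind occur in the normal approximation for channel coding [4].

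The calculation in [1] begins by replacing the $p$-spin Hamiltonian with the REM. We ask how large $p$ must be, compared with $N$, for its conclusions to hold for the Hamiltonian itself.

Put
$$b=\sqrt{2\ln2},\qquad \varepsilon=\frac{2^{-p}}{b^2\sqrt{2\pi p}} .$$
In our units the line of [1] is at bias $\lambda=b$ and inverse temperature $\beta>b$. Let $m$ be the mean Gibbs weight of the ferromagnetic valley, and $m_1$ that of the fully aligned configuration. In the REM both are the magnetization of [1]. For $\lambda=b$, fixed $\beta\in(b,\infty]$ and $p\to\infty$ with $p\le N^{1/100}$, we prove the following.

| Statement | holds if and only if |
|---|---|
| $m\to\frac12$ | $p-\frac12\log_2N+\frac12\log_2\ln N\to\infty$ |
| $m-\frac12\sim\frac{\ln N}{2b\sqrt{2\pi N}}$ | $p-\log_2N+\frac32\log_2\ln N\to\infty$ |
| $m_1\to\frac12$ | $p-\log_2N+\frac12\log_2\ln N\to\infty$ |

We also find the three crossover laws. The first two are governed by
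$$\gamma(\mu)=\frac{\pi\mu}{\sin(\pi\mu/2)}+\frac{\Gamma(1-\mu/2)^2}{\Gamma(1-\mu)},\qquad\mu=b/\beta .$$
For fixed $\beta\in(b,\infty]$ and large fixed $p$, the transition lies at $\lambda=b-(\gamma(\mu)+O(1/p))\varepsilon$. On cooling, $\gamma$ decreases strictly from $\pi$ to $3$, so the boundary is re-entrant.

Corrections to the REM at large $p$ were studied with replicas in [5]. In [6] the freezing temperature was located rigorously to within $O(2^{-p})$. Convergence to the REM at leading order in $N$ is treated in [7,8].

The replica phase diagram with bias was found in [9], and re-entrance for $p=3$ was noticed numerically in [10]. In [11] the curvature of the boundary at the triple point was calculated with replicas, including its large $p$ asymptotics.

The closest rigorous work is [12]. It gives a computer-assisted proof of re-entrance near the triple point for every $p\ge3$, and explicit lower-temperature instances for $p=3,4$. Those results compare two temperatures; they give no boundary curve and are not uniform in $p$. We need $p$ large and stay away from the triple point. In exchange we obtain the shape of the whole low-temperature boundary, together with the finite size corrections.

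The splitting of low-lying configurations into small, distant clusters follows [6,7]. Representing each cluster by a local extremum is the approach taken for spherical spins in [13]. The only substantial outside result we use is Gaussian hypercontractivity [14].

## 2. Corrections to the free energy.

Let $I$ run over the $M=\binom Np$ subsets of $\{1,\dots,N\}$ of size $p$. Write $\sigma_I=\prod_{i\in I}\sigma_i$, and let $g_I$ be independent standard normal variables. Set
$$H(\sigma)=X(\sigma)+\lambda N\rho(\sigma),\qquad X(\sigma)=\sqrt{\frac NM}\sum_Ig_I\sigma_I,\qquad\rho(\sigma)=\frac1M\sum_I\sigma_I .\tag{1}$$
The Gibbs measure $G$ is proportional to $e^{\beta H}$. This is the model of [1] with distinct indices, $J_0=\lambda/\sqrt2$ and $B=\sqrt2\beta$.

For even $p$ we identify $\sigma$ with $-\sigma$. The configuration space is denoted by $\Omega$, and $\mathbf 1$ is the aligned configuration. We study
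$$F=\frac1\beta\ln\sum_{\sigma\in\Omega}e^{\beta H(\sigma)},\qquad m=\mathbb E\,G(\rho>\tfrac12),\qquad m_1=\mathbb E\,G(\mathbf 1).$$
The answers involve
$$u=\frac{\pi\mu}{\sin(\pi\mu/2)},\qquad w=\frac{\Gamma(1-\mu/2)^2}{\Gamma(1-\mu)},\qquad\gamma=u+w,$$
$$f=Nb-\frac{\ln N}{2b}-wN\varepsilon,\qquad x=\sqrt N(\lambda-b+\gamma\varepsilon)+\frac{\ln N}{2b\sqrt N},\tag{2}$$
and the error scale $\Lambda=1+\min(\sqrt{N\varepsilon},p)$. Let $\Phi$ be the standard normal distribution function and $\Psi(x)=x\Phi(x)+\Phi'(x)$.

We fix $\beta_0>b$ and assume
$$\beta_0\le\beta\le\infty,\qquad p_0\le p\le N^{1/100}.\tag{3}$$
The large constant $p_0$, the positive constants $c,C$ and all implied constants depend only on $\beta_0$. Outside Section 4, $o(1)$ denotes a quantity that tends to zero uniformly as $p_0\to\infty$.

We argue for finite $\beta$. The bounds are uniform in $\beta$ and the maximizer of $H$ is almost surely unique, so they pass to $\beta=\infty$.

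Introduce
$$\theta=2^{-p}+N^{-1},\qquad k=\lfloor N\theta^{0.9}\rfloor,\qquad\ell=N\theta^{0.95},\qquad\mathcal T=[b-\tfrac14p^{-2},\,b+\tfrac14p^{-2}].$$
By (3),
$$\theta\le2p^{-100},\qquad N\varepsilon\le N\theta,\qquad N\theta+\ln N=o(\ell),\qquad\ell=o(k).\tag{4}$$

**The covariance.** We have $\mathbb EX(\sigma)X(\tau)=N\rho(\sigma\tau)$. With $R=N^{-1}\sum_i\sigma_i$,
$$|\rho-R^p|\le p^2/N,\qquad|\rho|\le\big(2|R|+\sqrt{2p/N}\big)^p .\tag{5}$$
The first bound compares sampling with and without replacement. The second holds for any $p\le N/2$. It follows by induction from $(N-j)\rho_{j+1}=NR\rho_j-j\rho_{j-1}$, where $\rho_j$ is $\rho$ with $p$ replaced by $j$.

Let $\mathbf 1^S$ be $\mathbf 1$ with the spins in $S$ reversed. Split $\Omega$ into the ball $D=\{\mathbf 1^S:|S|\le k\}$, the band $Q=\{|R|\le1/10\}$, and the remainder $\mathcal M$. On $Q$ we have $|\rho|\le4^{-p}$. On $D$ we have $\rho\ge1-2pk/N>1/2$.

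**The neighbourhood of one configuration.** Put $g=X(\mathbf 1)/\sqrt N$. The field $X'=X-\sqrt Ng\rho$ is independent of $g$. Define $H_t=X'+Nt\rho$. Then
$$H_t(\mathbf 1)=Nt,\qquad X=H_{g/\sqrt N},\qquad H=H_{\lambda+g/\sqrt N}.$$

The local fields $h_i=\sqrt{N/M}\sum_{I\ni i}g_I$ satisfy $\sum_ih_i=pX(\mathbf 1)$ and
$$\mathbb Eh_ih_j=v\delta_{ij}+\frac{p(p-1)}{N-1},\qquad v=\frac{p(N-p)}{N-1}.$$
Hence the variables $h_i'=h_i-pX(\mathbf 1)/N$ are functions of $X'$ with covariance $v(\delta_{ij}-1/N)$. Take one more independent standard normal variable $\zeta$ and set
$$\eta_i=bv+h_i'+\sqrt{v/N}\,\zeta .$$
The $\eta_i$ are independent normal variables of mean $bv$ and variance $v$. They are also independent of $g$.

Call $\mathbf 1$ *regular* if, for all $t\in\mathcal T$,
$$\Big|H_t(\mathbf 1^S)-Nt+2\sum_{i\in S}\eta_i\Big|\le\frac{2|S|}p\quad\text{whenever }|S|\le k,\tag{R1}$$
$$\sum_i\min(1,e^{-2b\eta_i})\le k/2,\tag{R2}$$
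$$\sum_{\sigma\in\mathcal M}e^{b(H_t(\sigma)-Nt)}\le e^{-k}.\tag{R3}$$
This event is independent of $g$. Appendix B proves
$$\mathbb P(\mathbf 1\text{ is not regular})\le e^{-k/4}.\tag{6}$$
Note that (R3) gives $H_t\le Nt-k/b$ on $\mathcal M$, and that it remains true with $\beta$ in place of $b$.

Let $\chi(y)=\beta^{-1}\ln(1+e^{-2\beta y})$ and $A^\pm=\sum_i\chi(\eta_i\mp1/p)$. If $\mathbf 1$ is regular and $t\in\mathcal T$, then
$$(1-e^{-k/10})\,e^{\beta A^-}\le\sum_{\sigma\in D}e^{\beta(H_t(\sigma)-Nt)}\le e^{\beta A^+}.\tag{7}$$
The upper bound follows by summing the estimate (R1) over all $S$. For the lower bound, (R1) gives $e^{\beta A^-}$ times the probability that a random set has at most $k$ elements. This set contains each $i$ independently with probability
$$(1+e^{2\beta(\eta_i+1/p)})^{-1}\le\min(1,e^{-2b\eta_i}).$$
By (R2), its size exceeds $k$ with probability at most $e^{-k+(e-1)k/2}\le e^{-k/10}$.

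Appendix A shows that, for $|s|,|s'|\le2/p$,
$$\mathbb E\chi(\eta_1+s)=\varepsilon\big(u+O(1/p)\big),\qquad\mathbb E\chi(\eta_1+s)^2=O(\varepsilon),\tag{8}$$
$$\mathbb E\big[e^{b\chi(\eta_1+s)};\ \eta_1\ge s'\big]=1-\varepsilon\big(bw+O(1/p)\big),\tag{9}$$
$$\mathbb E\big(1+e^{2\beta(\eta_1+s)}\big)^{-1}=\varepsilon\big(bu/2+O(1/p)\big).\tag{10}$$

For each $\sigma$, the field $\tau\mapsto X(\sigma\tau)$ has the law of $X$. Applying the construction to it, with independent variables $\zeta_\sigma$, defines $h(\sigma)$, $\eta(\sigma)$, $A^\pm(\sigma)$ and regularity of $\sigma$. The last three are jointly independent of $X(\sigma)$. If $\sigma$ is regular and $t=X(\sigma)/N\in\mathcal T$, then (R1), (R3) and (7) describe $X$ around $\sigma$.

**The spin-glass branch: upper bound.** Let $F_0$ be $F$ at $\lambda=0$, and put $\Delta=1+\sqrt{N\varepsilon}+N\varepsilon/p$. We show that $F_0$ is within $O(\Delta)$ of $f$. The mean density of the points $X(\sigma)-Nb$ is
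$$n(z)=\frac{2^{-N}|\Omega|}{\sqrt{2\pi N}}\,e^{-bz-z^2/2N},\qquad2^{-N}|\Omega|\in\{1,\tfrac12\}.\tag{11}$$

Let $\mathcal L=\{\sigma:X(\sigma)\ge Nb-\ell\}$. With probability $1-O(N^{-3})$ the following three statements hold.

1. $\max X\le Nb+\ell$. This follows from (11).
2. Every point of $\mathcal L$ is regular. The mean number of exceptions is at most $e^{b\ell-k/4}$.
3. $\sum_{\sigma\notin\mathcal L}e^{\beta(X(\sigma)-f)}\le1$. The exponents are negative, so the sum is largest at $\beta=\beta_0$. There its mean is at most $Ce^{\beta_0(Nb-f)-(\beta_0-b)\ell}\le N^{-3}$.

Assume all three. Start from any $\tau\in\mathcal L$ and flip single spins so as to increase $X$, until a local maximum $\sigma$ is reached. The path stays in $\mathcal L$. By (R3), points at distance $k+1$ from $\sigma$ have $X\le Nb+\ell-k/b$, so they are not in $\mathcal L$. Hence $\tau$ is within distance $k$ of $\sigma$.

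Local maximality and (R1) give $\min_i\eta_i(\sigma)\ge-1/p$. Therefore, by (7),
$$e^{\beta(F_0-f)}\le1+\Sigma,\qquad\Sigma=\sum_{\sigma:\ \min_i\eta_i(\sigma)\ge-1/p}e^{\beta(X(\sigma)+A^+(\sigma)-f)}.$$

Let $K(z)$ count the terms of $\Sigma$ with $X(\sigma)+A^+(\sigma)\ge f+z$. Independence, (11) and (9) give, for every real $z$,
$$\mathbb EK(z)\le N^{-1/2}e^{-b(f+z-Nb)}\,\mathbb E\big[e^{bA^+};\ \min_i\eta_i\ge-1/p\big]\le e^{-bz+CN\varepsilon/p}.$$
Either some term of $\Sigma$ is at least $e^{\beta z}$, or all are smaller and we apply Markov's inequality to their sum. This yields
$$\mathbb P(\Sigma>e^{\beta z})\le\mathbb EK(z)+\int_{-\infty}^z\beta e^{\beta(s-z)}\mathbb EK(s)\,ds\le Ce^{-bz+CN\varepsilon/p}.\tag{12}$$

**The spin-glass branch: lower bound.** Tilt the law of $\eta$ by the weight $e^{bA^-}1\{\min_i\eta_i\ge2/p\}$. The coordinates remain independent, and the density of each grows by a factor of at most $3$. By (8), the tilted mean $a$ and the tilted variance of $A^-$ are $O(N\varepsilon)$. So, for a suitable constant $C_1$, the event
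$$\mathcal A=\{\min_i\eta_i\ge2/p,\ \ |A^--a|\le C_1\sqrt{N\varepsilon}\}$$
has tilted probability at least $1/2$. Undoing the tilt with (9), we obtain
$$\mathbb P(\mathcal A)\ge e^{-ba-bwN\varepsilon-C\Delta}\ge e^{-C'N\theta}.\tag{13}$$

Let $0\le y\le3\ln N$ and $z=f-Nb-a-C_2\Delta-y$. Define
$$\mathcal E(\sigma)=\{z\le X(\sigma)-Nb\le z+1\}\cap\mathcal A(\sigma),\qquad\nu=|\Omega|\,\mathbb P(\mathcal E(\sigma)).$$
By (4), $|z|+1\le\ell$ and $\ell^2/N\le\Delta$. Hence (11) and (13) give $\nu\ge e^{by}$ if the constant $C_2$ is large enough. In particular $\mathbb P(\mathcal E(\sigma))\ge e^{-N}$.

Let $K_0$ be the number of regular $\sigma$ for which $\mathcal E(\sigma)$ occurs. By (6), (13) and independence from $X(\sigma)$,
$$\mathbb EK_0\ge\nu\big(1-e^{-k/4}/\mathbb P(\mathcal A)\big)\ge\nu(1-N^{-3}).$$

Suppose that two distinct points $\sigma,\tau$ are both counted. By (R1), each is the strict maximum of $X$ in its own ball of radius $k$, so $\sigma\tau\notin D$. Their values of $X$ differ by at most $1$, so (R3) gives $\sigma\tau\notin\mathcal M$. Thus only pairs with $\sigma\tau\in Q$ contribute to $\mathbb EK_0(K_0-1)$.

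For these pairs we use Gaussian hypercontractivity [14] in the following form. Let $U,V$ be jointly Gaussian vectors, and suppose that every linear function of $U$ has correlation at most $r$ with every linear function of $V$. Then
$$\mathbb P(U\in B,\ V\in B')\le\big(\mathbb P(U\in B)\,\mathbb P(V\in B')\big)^{1/(1+r)}.$$

The event $\mathcal E(\sigma)$ depends only on $U=(h(\sigma),\zeta_\sigma)$, and $\mathcal E(\tau)$ only on $V=(h(\tau),\zeta_\tau)$. Let $R=R(\sigma\tau)$ and $q=2|R|+2\sqrt{p/N}\le1/4$. We have
$$\mathbb Eh_i(\sigma)h_j(\tau)=\frac NM\sum_{I\supset\{i,j\}}(\sigma\tau)_I .$$
Apply (5) to the coordinates outside $\{i,j\}$. It bounds this entry in modulus by $pq^{p-2}$ for $i=j$, and by $\frac{p(p-1)}{N-1}q^{p-2}$ for $i\neq j$. So the matrix has norm at most $p^2q^{p-2}$.

The covariance matrix of $h(\sigma)$ is at least $v$ times the identity, and $v\ge p/2$. We may therefore take $r=2pq^{p-2}$, which gives
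$$\mathbb P(\mathcal E(\sigma)\cap\mathcal E(\tau))\le\mathbb P(\mathcal E(\sigma))^2e^{2rN}.$$

If $|R|\le N^{-1/3}$, then $q\le N^{-1/4}$ and $2rN\le N^{-4}$. If $N^{-1/3}<|R|\le1/10$, then $q\le\frac52|R|$ and $2r\le R^2/4$. The fraction of pairs with a given $|R|$ is at most $2e^{-NR^2/2}$. Summing over pairs,
$$\mathbb EK_0(K_0-1)\le\nu^2(1+N^{-3}).$$
Chebyshev's inequality now gives $\mathbb P(K_0=0)\le2e^{-by}+CN^{-3}$. When $K_0\ge1$, (7) gives $F_0\ge f-C\Delta-y$. Together with (12), this proves the following.

**Proposition.** *Under (3), for $0\le y\le3\ln N$,*
$$\mathbb P\big(|F_0-f|>C\Delta+y\big)\le Ce^{-by}+CN^{-3}.$$

**The two branches together.** Call a random variable $\xi$ *small* if
$$\mathbb E\big(|\xi|-CN\varepsilon/p\big)_+\le C\Lambda .$$
A sum of boundedly many small variables is small. Every free energy below has $L^2$ norm $O(N)$. So, by the Cauchy–Schwarz inequality, an event of probability $O(N^{-3})$ contributes $O(1)$ to its mean.

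We need three small variables.

* $F_0-f$ is small, by the Proposition and the inequality $\sqrt{N\varepsilon}\le\Lambda+N\varepsilon/p$.
* $A^\pm-uN\varepsilon$ is small. Its mean is $O(N\varepsilon/p)$ and its variance is $O(N\varepsilon)$, by (8). Apply $\mathbb E(|Y|-d)_+\le\min(\|Y\|_2,\|Y\|_2^2/d)$ to the centred variable, with $d=N\varepsilon/p$.
* $F'-f$ is small, where $F'=\beta^{-1}\ln\sum_Qe^{\beta X'}$. Indeed, at $\lambda=0$ all configurations have the same mean Gibbs weight. So $Q$ has weight at least $1/2$, except with probability $4e^{-N/200}$. Moreover, on $Q$ we have $|X-X'|\le\sqrt N|g|4^{-p}\le N4^{-p}+g^2$.

Consequently
$$\xi=|A^+-uN\varepsilon|+|A^--uN\varepsilon|+|F'-f|+2N4^{-p}+1$$
is small. It is also independent of $g$.

Now let $|\lambda-b|\le p^{-3}$ and $t=\lambda+g/\sqrt N$. Let $\mathcal R$ be the event that $\mathbf 1$ is regular and $t\in\mathcal T$. Its complement has probability at most $N^{-3}$.

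Write $F_D$ and $F_Q$ for the free energies of $H=H_t$ restricted to $D$ and $Q$. By (2), $Nt+uN\varepsilon=f+\sqrt N(x+g)$. On $\mathcal R$, therefore, (7), (R3) and the bound $|\rho|\le4^{-p}$ on $Q$ give
$$\big|F_D-f-\sqrt N(x+g)\big|+|F_Q-f|\le\xi,\qquad G(\mathcal M)\le e^{-k}.\tag{14}$$
Hence, on $\mathcal R$,
$$F=\max(F_D,F_Q)+O(1)=f+\sqrt N(x+g)_++O(\xi).$$
Since $\mathbb E(x+g)_+=\Psi(x)$, we arrive at the free energy.

**Theorem 1.** *Under (3), for $|\lambda-b|\le p^{-3}$,*
$$\mathbb EF=Nb-\frac{\ln N}{2b}-wN\varepsilon+\sqrt N\,\Psi(x)+O\Big(\frac{N\varepsilon}p+\Lambda\Big).$$

## 3. Evaluation of the magnetization.

Suppose first that $|\lambda-b|\le p^{-3}$. Let $L$ be an independent logistic variable, so that $\mathbb P(L\le s)=(1+e^{-s})^{-1}$. On $\mathcal R$, both $G(D)$ and $G(\rho>1/2)$ equal
$$\mathbb P_L\big(L/\beta\le F_D-F_Q\big)+O(e^{-k}),\tag{15}$$
where only $L$ is averaged. We insert (14) and integrate over $g$, which is independent of $(\xi,L)$:
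$$m\le\mathbb E\,\Phi\Big(x+\frac{\xi-L/\beta}{\sqrt N}\Big)+CN^{-3}\le\Phi\Big(x+\frac{C\sqrt N\varepsilon}p\Big)+\frac{C\Lambda}{\sqrt N}.$$
The last step uses the smallness of $\xi$ and $|\Phi'|\le1$. Replacing $\xi$ by $-\xi$ gives the matching lower bound.

These bounds extend to every real $\lambda$. The $\lambda$-derivative of $G(\rho>1/2)$ is $\beta N$ times the Gibbs covariance of two nondecreasing functions of $\rho$. So $m$ is nondecreasing in $\lambda$. At $\lambda=b\pm p^{-3}$, both $m$ and $\Phi(x)$ are already within $O(\Lambda/\sqrt N)$ of $1$ and of $0$, respectively.

We turn to $m_1$ at $\lambda=b$. On $\mathcal R$, (7) gives
$$G(D)\,e^{-\beta A^+}\le G(\mathbf 1)\le G(D)\,e^{-\beta A^-}+O(e^{-k/10}).$$
By (10) and the independence of the $\eta_i$,
$$\mathbb Ee^{-\beta A^\pm}=e^{-N\varepsilon(bu/2+O(1/p))}=e^{-buN\varepsilon/2}+O(1/p).$$
If $N\varepsilon>p$, it follows that $m_1$ and $e^{-buN\varepsilon/2}$ are both $O(1/p)$.

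If $N\varepsilon\le p$, we compare the event in (15) with $\{g>0\}$. By (14), they can differ on $\mathcal R$ only when $|g|\le|x|+(\xi+|L|)/\sqrt N$. Hence
$$\mathbb E\,\big|G(D)-1\{g>0\}\big|\le C(p+\ln N)/\sqrt N=O(1/p).$$
Since $A^\pm$ is independent of $g$, the indicator contributes a factor $1/2$. We have proved our main formulas.

**Theorem 2.** *Under (3), for every real $\lambda$,*
$$m=\Phi\Big(\sqrt N\Big[\lambda-b+\big(\gamma+O(1/p)\big)\varepsilon\Big]+\frac{\ln N}{2b\sqrt N}\Big)+O\Big(\frac\Lambda{\sqrt N}\Big).$$
*At $\lambda=b$,*
$$m_1=\tfrac12\,e^{-buN\varepsilon/2}+O(1/p).$$

For $|\lambda-b|\le p^{-3}$, (14) also relates $m$ to the average spin. Up to a negligible error, $m$ is the weight of the configurations with $|R|\ge1-2\theta^{0.9}$, and the rest of the weight has $|R|\le1/10$. We do not estimate the residual magnetization inside this band.

## 4. The three thresholds and the shape of the boundary.

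At $\lambda=b$ we have $\sqrt Nx=\gamma N\varepsilon+\frac{\ln N}{2b}$. If $N\to\infty$, then $\Lambda=o(\ln N+N\varepsilon)$ and $\Lambda=o(\sqrt N)$. Substituting in Theorems 1 and 2, and expanding $\Phi$ and $\Psi$ at zero when $x\to0$, gives the crossover laws.

**Corollary 1.** *Let $\lambda=b$, fix $\beta\in(b,\infty]$, and let $N,p\to\infty$ with $p\le N^{1/100}$.*

*(i) If $\sqrt N\varepsilon\to\kappa\in[0,\infty]$, then $m\to\Phi(\gamma\kappa)$. For finite $\kappa$, also*
$$(\mathbb EF-Nb)/\sqrt N\to\Psi(\gamma\kappa)-w\kappa .$$

*(ii) If $\sqrt N\varepsilon\to0$, then*
$$m=\frac12+\frac{1+o(1)}{\sqrt{2\pi N}}\Big(\frac{\ln N}{2b}+\gamma N\varepsilon\Big),$$
$$\mathbb EF=Nb+\sqrt{\frac N{2\pi}}-\frac{\ln N}{4b}+\frac{u-w}2N\varepsilon+o(\ln N+N\varepsilon).$$

*(iii) If $N\varepsilon\to\kappa\in[0,\infty]$, then $m_1\to\frac12e^{-bu\kappa/2}$.*

Passing to subsequences, we see that the three statements in the table of Section 1 are equivalent to $\sqrt N\varepsilon\to0$, $N\varepsilon=o(\ln N)$ and $N\varepsilon\to0$, respectively. Taking logarithms gives the conditions listed there.

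When $N\varepsilon=o(\ln N)$, part (ii) recovers the $\sqrt N$ and $\ln N$ terms of the free energy in [1]. The $\ln N/\sqrt N$ term of $m$ has the modulus found in [1], but its sign is positive, whereas a minus sign is printed there. The positive sign arises because the competing spin-glass branch is lowered by $\ln N/(2b)$.

At $\beta=\infty$, $m_1$ is the probability that maximum likelihood decoding of Sourlas' code makes no error. Part (iii) gives the limit $\frac12e^{-b\kappa}$ for it.

Now keep $p$ fixed. Then $\Lambda\le1+p$ stays bounded as $N\to\infty$, and Theorem 2 locates the transition. The monotonicity of $\gamma$ is proved in Appendix A.

**Corollary 2.** *Fix $\beta_0>b$, $p\ge p_0(\beta_0)$ and $\beta\in[\beta_0,\infty]$. As $N\to\infty$,*
$$m\to1\ \text{ if }\ \lambda>b-(\gamma-C/p)\varepsilon,\qquad m\to0\ \text{ if }\ \lambda<b-(\gamma+C/p)\varepsilon .$$
*The function $\gamma(\mu)$ is strictly increasing on $[0,1]$, with $\gamma(0)=3$ and $\gamma(1)=\pi$.*

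In particular, take any $b<\beta_1<\beta_2\le\infty$ and any number $d$ with $\gamma(b/\beta_2)<d<\gamma(b/\beta_1)$. For all large $p$, at the bias $\lambda=b-d\varepsilon$, we have $m\to1$ at $\beta_1$ and $m\to0$ at $\beta_2$.

Thus cooling destroys the ferromagnet between any two such temperatures. In units of $\varepsilon$, the shift of the boundary between $\beta_1$ and zero temperature tends to $\pi-3$ when $p\to\infty$ and then $\beta_1\downarrow b$.

## Appendix A

Here we calculate the one-spin averages. Since $b^2/2=\ln2$, the density of $\eta_1$ is
$$(2\pi v)^{-1/2}\,2^{-v}e^{by-y^2/2v}.$$
Also $0\le p-v\le p^2/N\le1/p$. So, for $|s|\le2/p$, the density of $\eta_1+s$ is $b^2\varepsilon e^{by}\big(1+O((1+y^2)/p)\big)$. Consequently, if $|\phi(y)|\le C(1+y^2)\min(1,e^{-2by})$, then
$$\mathbb E\phi(\eta_1+s)=b^2\varepsilon\Big(\int_{-\infty}^\infty\phi(y)e^{by}\,dy+O(1/p)\Big).\tag{A.1}$$

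Uniformly in $\beta\ge b$, this applies to
$$\chi,\qquad\chi^2,\qquad\min(1,e^{-2by}),\qquad(1+e^{2\beta y})^{-1},\qquad e^{b\chi(y)}1\{y\ge s+s'\}-1 .$$
In the last function, replacing $s+s'$ by $0$ changes the integral by $O(1/p)$.

Euler's integral and an integration by parts give
$$\int_{-\infty}^\infty\frac{e^{by}\,dy}{1+e^{2\beta y}}=\frac u{2b},\qquad\int_{-\infty}^\infty\chi(y)e^{by}\,dy=\frac u{b^2}.\tag{A.2}$$
This proves (8) and (10).

For $\operatorname{Re}\mu<0$, the beta integral gives
$$\int_0^\infty\big[(2\cosh s)^\mu-e^{\mu s}\big]ds=\frac{\Gamma(-\mu/2)^2}{4\Gamma(-\mu)}+\frac1\mu=\frac{1-w(\mu)}\mu .$$
The outer expressions are analytic for $\operatorname{Re}\mu<2$, so they agree there. Substituting $s=\beta y$ gives
$$\int_0^\infty\big(e^{b\chi(y)}-1\big)e^{by}\,dy=\frac{1-w}b .\tag{A.3}$$
Subtracting $\int_{-\infty}^0e^{by}dy=1/b$ proves (9).

Finally, $\chi(-y)=\chi(y)+2y$. Combining (A.2) and (A.3) therefore gives
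$$\gamma=3+b\int_0^\infty\Big[(1+e^{-2by})\,b\chi(y)-e^{b\chi(y)}+1\Big]e^{by}\,dy .$$
The bracket is strictly increasing in $b\chi$ as long as $b\chi<\ln(1+e^{-2by})$. For $y>0$, the quantity $b\chi(y)=\mu\ln(1+e^{-2by/\mu})$ increases strictly from $0$ to exactly this value as $\mu$ goes from $0$ to $1$. Hence $\gamma$ is strictly increasing.

The endpoint values follow from $u(0)=2$, $w(0)=1$, $u(1)=\pi$ and $w(1)=0$.

## Appendix B

Here we prove (6) by bounding the probability that each condition fails.

**Condition (R1).** The coefficient of $\sigma_I$ in $H_t$ is $J_I=\sqrt{N/M}(g_I-\bar g)+Nt/M$, where $\bar g$ is the average of the $g_I$. Also $\sum_{I\ni i}J_I=h_i'+tp$. For $1\le s=|S|\le k$, it follows that
$$W_t(S):=H_t(\mathbf 1^S)-Nt+2\sum_{i\in S}(h_i'+tp)=\sum_IJ_I\,\omega(|I\cap S|),$$
where $\omega(n)=(-1)^n-1+2n$.

We have $0\le\omega\le\omega^2\le16\binom n2$. The average of $\binom{|I\cap S|}2$ over $I$ is at most $p^2s^2/(2N^2)$. Hence, for $t\in\mathcal T$,
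$$|W_t(S)-W_0(S)|\le16p^2s^2/N\le s/(2p).$$
The variable $W_0(S)$ is centred normal with variance at most $8p^2s^2/N$, so
$$\mathbb P\big(|W_0(S)|>s/(2p)\big)\le2e^{-N/(64p^4)}.$$
There are at most $e^{k\ln(eN/k)}$ sets $S$, and $k\ln(eN/k)=o(N/p^4)$ by (4).

Next, for all $i$ and all $t\in\mathcal T$,
$$|\eta_i-h_i'-tp|\le b(p-v)+p|t-b|+\sqrt{p/N}\,|\zeta|\le1/(2p),$$
except on an event of probability $2e^{-N/(128p^3)}$. These bounds together imply (R1), which therefore fails with probability at most $e^{-k}$.

**Condition (R2).** The summands are independent, lie in $[0,1]$, and have mean $O(\varepsilon)$ by (A.1). The exponential Markov inequality bounds the failure probability by $e^{-k/2+CN\varepsilon}\le e^{-k/3}$.

**Condition (R3).** The variable $Y_\sigma=H_t(\sigma)-Nt$ is nonincreasing in $t$, so it suffices to take $t=\min\mathcal T$. It is normal with mean $-Nt(1-\rho)$ and variance $N(1-\rho^2)$. Put $\rho_+=\max(\rho,0)$ and $\alpha_\sigma=b/(1+\rho_+)$. Then
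$$\mathbb Ee^{\alpha_\sigma Y_\sigma}\le\exp\Big(-N\big(bt-\tfrac12b^2\big)\frac{1-\rho_+}{1+\rho_+}\Big),\qquad bt-\tfrac12b^2=\ln2-O(p^{-2}).$$

Write $|R|=1-2\delta$. At most $2e^{N\mathsf h(\delta)}$ configurations have a given $\delta$, where $\mathsf h$ is the binary entropy in natural units. We compare the two exponents on $\mathcal M$, using the first bound of (5). There are four cases.

* Suppose $\theta^{0.9}<\delta\le0.1/p$. Then
$$\frac{1-\rho_+}{1+\rho_+}\ge\tanh(p\delta)-\frac{2p^2}N\ge0.99\,p\delta,\qquad\mathsf h(\delta)\le\delta\ln\frac e\delta\le\delta(1+0.9p\ln2).$$
The total exponent is at most $-0.05Np\delta\le-0.05pk$.
* Suppose $0.1/p<\delta\le p^{-1/2}$. The ratio $(1-\rho_+)/(1+\rho_+)$ is at least $0.09$, while $\mathsf h(\delta)=o(1)$.
* Suppose $p^{-1/2}<\delta<0.45$. The ratio is $1-o(1)$, while $\mathsf h(\delta)\le\mathsf h(0.45)<\ln2$.
* Suppose $\delta\le\theta^{0.9}$. On $\mathcal M$ this happens only for odd $p$, near $-\mathbf 1$. There $\rho_+=0$ and $\mathsf h(\delta)=o(1)$.

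In the last three cases the total exponent is at most $-cN$. Summing over $\delta$ gives
$$\mathbb E\sum_{\sigma\in\mathcal M}e^{\alpha_\sigma Y_\sigma}\le e^{-2k}.$$
So this sum is at most $e^{-k}$, except with probability $e^{-k}$. In that case every $Y_\sigma$ is negative, and hence $e^{bY_\sigma}\le e^{\alpha_\sigma Y_\sigma}$. This gives (R3).

Adding the three failure probabilities proves (6).
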